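# The Optimal Excess Age of Large Uplink Multiuser MIMO Networks with Partial Observations and Spare Pilots

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper studies an uplink multiuser MIMO status update network in which a base station with $M$ antennas and $M$ pilots schedules $N$ devices without observing their packet arrivals. Part of the age of information is due to the arrivals and cannot be removed by scheduling. We ask how small the remainder, the *excess age*, can be, and whether pilots or decoding throughput limit it. We answer this as $N\to\infty$, for devices with comparable weights and rates and a fixed total arrival rate $\Lambda\ll M$. For identical devices of rate $\lambda$ and unit weight, the results are as follows. If the load $\rho$ is bounded away from capacity from below, the optimal excess age is asymptotic to $\pi N/(8(M-\rho))$ at every signal-to-noise ratio. If a small fraction $\epsilon$ of the traffic exceeds capacity and $\Lambda/M\ll\epsilon^{8/3}$, it is asymptotic to $(3\epsilon)^{5/3}/(10\lambda)$. Each law follows from a converse for all policies and a matching explicit policy. Finally, we give a family of symmetric networks, with transmit power proportional to $1/M$ and any fixed load below capacity, in which exact minimization of the Lyapunov drift yields $\Theta(\sqrt M)$ times the optimal excess age.

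## I. Introduction

The age of information (AoI) is the age of the freshest update held by a destination [2]. Scheduling many devices to keep it small is a well-studied problem [3], [4]. In an uplink with random arrivals, the base station (BS) does not know which devices have something new to send. The problem is then a partially observable Markov decision process (POMDP) [5], [6].

Liu, Wang and Chen [1] combined partial observations with multiuser MIMO reception, which [7] had treated for generate-at-will traffic. In their model, a pilot tells the BS whether a device holds a packet even if decoding fails, and a device with an empty buffer causes no interference. The BS therefore has two resources. It can test $M$ buffers per slot, but it can decode on average at most $C$ packets per slot. At low signal-to-noise ratio (SNR), $C$ is far smaller than $M$. We ask what the spare pilots are worth: how much age does the best scheduler add to the age already present at the devices, and which resource determines it?

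Existing guarantees do not answer this. For identical devices below capacity, [1] bounds the optimal AoI between $(1/\lambda+3)/2$ and $(N/C+1/\lambda)/\lambda$. For links with fixed success probabilities, Zhao and Kadota [8] obtain a factor-four guarantee under unobserved Bernoulli arrivals, and [9] adapts their estimation approach to 5G. Round robin is asymptotically optimal on a reliable channel when the individual rates stay fixed as $N$ grows [10], so that the overload is unbounded. We know of no earlier sharp formula for the excess age in the model of [1]. Our contributions are as follows. The first two assume that $N$ is large and that weights and rates have bounded spread.

- For $\Lambda\ll M$ and load $\rho=\Lambda/C\le\rho_0<1$, we determine the optimal excess age, including its constant (Theorem 1). It is governed by the number of pilots. The SNR and the arrival rates enter only through $M-\rho$.
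- For a small overload $\epsilon=1-1/\rho$ and $\Lambda/M\ll\epsilon^{8/3}$, we show that the optimal excess age grows as $\epsilon^{5/3}$, again with its exact constant (Theorem 2). Free reports of which buffers are empty would not improve this asymptotic value.
- In a family of symmetric many-antenna networks below capacity, we show that the dynamic scheduling (DS) and fixed scheduling (FS) policies of [1] have $\Theta(\sqrt M)$ times the optimal excess age (Theorem 3). Their total AoI is not asymptotically optimal there either, whereas that of round robin with retransmissions is.

Several ingredients come from earlier work. The excess age is the relative AoI of Zou, Ozel and Subramaniam [11], who also studied deliberate waiting before service [12]. Square-root frequencies are classical in broadcast scheduling [13] and inspection theory [14]. Suppressing packets of small age gain appears in [15], where devices see their own arrivals. Reservation before transmission is analyzed in [16].

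***Notations:*** $[x]_+=\max\{x,0\}$, $\Gamma=\sqrt\pi/2$, and $x=(1\pm\zeta)y$ means $|x-y|\le\zeta y$. The device index is dropped when one device is fixed.

## II. System Model and Problem Formulation

### A. Network Model

We use the model of [1]. Device $i\in\{1,\dots,N\}$ receives a packet in each slot with probability $\lambda_i=1-\gamma_i$, independently across slots and devices. It stores only its newest undelivered packet.

The BS schedules at most $M$ devices per slot. A scheduled device is *active* if its buffer is nonempty, and the BS sees which scheduled devices are active. If $k$ are active, zero-forcing decodes each of them independently with probability
$$p(k)=\Pr\{Z\le M-k\},\qquad Z\sim\mathrm{Poisson}(\theta).\tag{1}$$
Here $\theta>0$ is the decoding threshold divided by the mean received SNR per antenna. A decoded packet reveals its time stamp.

Let $f(k)=kp(k)$ and $f(0)=0$, and let $n^*$ maximize $f$. Define
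$$C=f(n^*),\qquad \Lambda=\sum_i\lambda_i,\qquad \rho=\Lambda/C,\qquad \ell_i=N\lambda_i/\Lambda .$$

### B. Information Freshness Metric and Problem Formulation

Let $z_{t,i}$ and $y_{t,i}$ indicate an arrival and a delivery in slot $t$. The local age $d_{t+1,i}$ equals $1$ if $z_{t,i}=1$, and $d_{t,i}+1$ otherwise. The AoI $D_{t+1,i}$ equals $d_{t,i}+1$ if $y_{t,i}=1$, and $D_{t,i}+1$ otherwise. The difference $g_{t,i}=D_{t,i}-d_{t,i}$ is positive exactly when the buffer is nonempty, and
$$g_{t+1,i}=(1-y_{t,i})g_{t,i}+z_{t,i}d_{t,i}.\tag{2}$$

We extend the arrival processes to negative times, let the BS know this past, and start with empty buffers. Then $d_{t,i}$ is geometric with mean $1/\lambda_i$ for every $t$. This differs from the initial condition of [1] only in $d_{0,i}$, which does not affect long-run averages.

For weights $\omega_i>0$, the expected weighted sum AoI of a policy is
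$$J=\frac1N\sum_i\frac{\omega_i}{\lambda_i}+X,\qquad X=\limsup_{T\to\infty}\frac1{NT}\sum_{t=1}^T\sum_i\omega_i\mathbb E[g_{t,i}].\tag{3}$$
We call $X$ the *excess age*. Its infimum over all causal, possibly randomized, policies is $X^*$.

A network is *$\Delta$-regular* if $\omega_i,\ell_i\in[1/\Delta,\Delta]$ for all $i$. It is *symmetric* if $\omega_i=1$ and $\lambda_i=\lambda$ for all $i$. We set
$$W=\frac1N\sum_i\sqrt{\omega_i},\qquad H=\frac1N\sum_i\ell_i^4\omega_i^{-3/2}.$$
Both equal $1$ in a symmetric network.

## III. Analysis of the Model

### A. Gaps and Buffer Occupancy

The *gap* of a packet arriving in slot $t$ is $d_t$, the time since the preceding arrival. A packet is *covered* once it or a later packet is delivered. By (2), $g_t$ is the sum of the gaps of the uncovered packets. A device is *cleared* when it is scheduled and is either inactive or decoded.

Given a policy with $X<\infty$, take a sequence of horizons along which the following time averages converge:

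- $\bar g_i$, the average of $\mathbb E[g_{t,i}]$;
- $\phi_i$, the average of $\Pr\{g_{t,i}>0\}$;
- $q$, the expected number of deliveries per slot;
- $\nu$, the expected number of scheduled but inactive devices per slot.

Then $X\ge\frac1N\sum_i\omega_i\bar g_i$.

**Lemma 1.** *Every such policy satisfies*
$$\phi_i\le2\sqrt{\lambda_i\bar g_i},\qquad \sum_i\lambda_i(1-\phi_i)\le q\le C,\qquad \nu\le M-q/C .$$

*Proof:* See Appendix A.

### B. Beliefs and Overwritten Packets

We use two facts from [1, Propositions 1 and 2]. Given the observations, the local ages of different devices are independent. Given in addition that $g_t>0$, there are $u\ge0$ and $m\ge1$ such that $d_t=j$ has probability $\lambda\gamma^{j-1}$ for $j\le u$, and $\lambda\gamma^{j-1}/(1-\gamma^m)$ for $u<j\le u+m$. Consequently,
$$\mathbb E[d_t\mid\text{observations},\,g_t>0]\le1/\lambda.\tag{4}$$

**Lemma 2.** *The value $X^*$ is unchanged if each delivery also reveals all earlier arrival times of the delivering device.*

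*Proof:* See Appendix A.

When constructing policies, we may therefore assume that clearing a device in slot $t$ reveals all its arrivals before slot $t$.

### C. The Zero-Forcing Throughput

**Lemma 3.** *The success probabilities (1) have the following properties.*

*(a) For $1\le k<M$, $p(k+1)\le(1-\delta)p(k)$, where $\delta=1-p(2)/p(1)$.*

*(b) If $n^*\ge2$, then $\theta\le2M$, and either $n^*-1\le2C$ or $n^*\le2+\sqrt{\pi M/2}$. The last inequality always holds when $\theta\ge M$.*

*(c) If $n^*<M$, then $C\le n^*(n^*+1)/\sqrt{2\pi(M-n^*)}$.*

*Proof:* See Appendix A.

**Remark 1.** The regime $\Lambda\ll M$ includes light traffic at any SNR. It also includes every bounded load when the SNR tends to zero at fixed $M$, and, by Lemma 3(b), when $M\to\infty$ with $\theta\ge M$.

## IV. Root Polling Policy Below Capacity

### A. The Implementation of the Policy

Both of our policies use *blocks* of $B=\lceil\sqrt N\rceil$ slots. In each block, the BS tries to clear a list of devices within $B-1$ slots. A listed device that is not cleared becomes a *straggler* and joins a first-in first-out queue. The head of this queue is scheduled alone in the last slot of each block and leaves when cleared. Stragglers are not otherwise listed or scheduled.

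The root polling policy has parameters $L,R,r,\alpha$, which are chosen in Appendix D. Each device has frames of $L$ slots, with an independent uniform phase. For a frame starting in slot $\sigma$, put
$$n=\Big\lceil R\sqrt{\omega_i\min\{\lambda_id_{\sigma,i},R\}}\Big\rceil.\tag{5}$$
The device has *requests* in slots $\sigma+\lceil jL/n\rceil$, $j=1,\dots,n$. Requests are computed by the BS and are not transmitted. The list of a block consists of the non-stragglers with a request in the preceding block.

Most of a block forms its *main phase*. In the last fraction $\alpha$ of this phase, $r$ pilots per slot are reserved for retransmissions. All other pilots of the phase are assigned to the listed devices by a uniformly random injection. A device that fails enters a backlog, from which the reserved pilots are filled. After the main phase, the remaining backlog is served one device at a time.

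### B. Lower Bound

**Proposition 1.** *Let $\Gamma_i=\mathbb E\sqrt{\lambda_id_{t,i}}$. For every policy with $X<\infty$ and every integer $L\ge1$,*
$$X\ge\frac{(1-\max_i\lambda_i)^{2L}}{2(\nu/N+1/L)}\left[\frac1N\sum_i\sqrt{\omega_i}\big(\Gamma_i-\sqrt{\phi_i}\big)\right]_+^2.\tag{6}$$

*Proof:* See Appendix B.

As $\lambda_i\to0$, the variable $\lambda_id_{t,i}$ tends in law to a unit exponential and keeps mean one. Hence $\Gamma_i\to\Gamma$.

### C. The Optimal Excess Age

**Theorem 1.** *For all $\Delta\ge1$, $\rho_0\in(0,1)$ and $\zeta>0$, there is $\kappa>0$ with the following property. Let $M,\theta,\Lambda$ satisfy $\rho\le\rho_0$ and $\Lambda\le\kappa M$. Then, for all sufficiently large $N$, every $\Delta$-regular network with these parameters has*
$$X^*=(1\pm\zeta)\,\frac\pi8\,\frac{W^2N}{M-\rho}.\tag{7}$$
*The root polling policy attains the upper estimate.*

*Proof:* See Appendices C and D.

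**Remark 2.** The constant is $\pi/8=\Gamma^2/2$. Replacing (5) by $n=1$ gives round robin with retransmissions, which uses no time stamps. For symmetric networks under the hypotheses of Theorem 1, it achieves $X\le(1+\zeta)N/(2(M-\rho))$; see Appendix D. In this regime, time stamps therefore improve the excess age by a factor of at most $4/\pi$, asymptotically.

## V. Probe-and-Hold Policy Above Capacity

Now let $\rho>1$ and $\epsilon=1-1/\rho$. At least a fraction $\epsilon$ of the packets must be overwritten. The BS can detect the first arrival to an empty buffer, but it cannot see when that packet is replaced.

### A. The Implementation of the Policy

The first $\lceil\eta B\rceil$ slots of each block are used for *probes*, with up to $M$ devices per slot. The devices form $K=\lceil N/(M\lceil\eta B\rceil)\rceil$ groups, which take the blocks in turn. Each device keeps its position, so its probes are $P=KB$ slots apart. The policy does not rely on any packet being decoded in a probe slot.

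At a probe, the BS may issue an *order*, which puts the device on the list of the current block. The listed devices are then scheduled $n^*$ at a time, or all together if fewer remain, until cleared. A probe is *positive* if the device has had an arrival since its last order.

Device $i$ has a threshold $b_i$ and runs in cycles, each starting at an order. Suppose the first positive probe comes $x/\lambda_i$ slots into a cycle.

- If $x\ge b_i$, an order is issued at once and the cycle ends.
- If $x<b_i$, the device is *held*. An order is issued at the first probe at least $\sqrt{2(b_i-x)}/\lambda_i$ slots later. Another order is issued at the next positive probe, and the cycle ends.

The parameters $\eta$ and $b_i$ are chosen in Appendix F.

### B. Lower Bound

**Proposition 2.** *For every policy with $X<\infty$, every device and every $b>0$,*
$$\lambda_i\bar g_i\ge b\phi_i-\frac{\lambda_i}2\sum_{j\ge1}\big[b-\lambda_ij+1-\gamma_i^j\big]_+^2.\tag{8}$$
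*This remains true if the BS is told in every slot which buffers are empty.*

*Proof:* See Appendix E.

### C. The Optimal Excess Age

**Theorem 2.** *For all $\Delta\ge1$ and $\zeta>0$, there is $\kappa>0$ with the following property. Let $M,\theta,\Lambda$ satisfy $0<\epsilon\le\kappa$ and $\Lambda\le\kappa\epsilon^{8/3}M$. Then, for all sufficiently large $N$, every $\Delta$-regular network with these parameters has*
$$X^*=(1\pm\zeta)\,\frac{(3\epsilon)^{5/3}}{10H^{2/3}}\,\frac N\Lambda.\tag{9}$$
*The probe-and-hold policy attains the upper estimate. The lower estimate needs no condition on $\Lambda/M$ and holds even if the BS always knows which buffers are empty.*

*Proof:* See Appendices C and F.

**Remark 3.** The exponent has a simple interpretation. Measure time in units of $1/\lambda$. Holding a packet of gap $x$ for a short time $w$ saves about $w$ deliveries and costs about $xw+w^3/6$. The rule above thus saves $\Theta(b^{3/2})$ deliveries per unit time at cost $\Theta(b^{5/2})$. A BS that saw the replacements could instead skip each packet of gap below $\epsilon$ and serve its successor on arrival, at a cost of order $\epsilon^2$.

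## VI. Drift Policies in Symmetric Networks

For a set $S$ of devices, let $K_S$ count its nonempty buffers, and define
$$F_t(S)=\mathbb E\Big[p(K_S)\sum_{i\in S}g_{t,i}\,\Big|\,\text{observations}\Big].$$
In a symmetric network, minimizing the Lyapunov drift of [1] is the same as maximizing $F_t(S)$. The DS policy maximizes over $|S|\le M$, and the FS policy over $|S|=n^*$. We take $\theta=M$, so that the transmit power is inversely proportional to the number of antennas.

**Theorem 3.** *Fix $\rho\in(0,1)$, and consider symmetric networks with $\theta=M$ and $\lambda=\rho C/N$. There is $c(\rho)>0$ such that, for all sufficiently large $M$ and then all sufficiently large $N$,*
$$c(\rho)\le\lambda X^{DS}\le\rho,\qquad c(\rho)\le\lambda X^{FS}\le\rho,\qquad \lambda X^*=\Theta(M^{-1/2}).$$
*The implied constants depend only on $\rho$.*

*Proof:* See Appendix G.

**Remark 4.** Since $\lambda J=1+\lambda X$, both policies lose a fixed fraction of the total AoI as $M$ grows. By Remark 2, round robin with retransmissions does not. The DS policy withholds packets of small gap to protect other transmissions in the same slot, although a failed transmission could soon be repeated. It thus holds packets as if the network were overloaded. Our constant $c(\rho)$ is very small and is not an estimate of the actual loss. The theorem does not cover the DS policy with the reduced action space of [1].

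## VII. Conclusions

We determined the optimal excess age in two regimes for large networks with spare pilots and comparable weights and rates. At loads bounded away from capacity from below, it is set by the pilots, with constant $\pi/8$. Slightly above capacity, with enough pilots, it is set by unobserved packet replacements and has exponent $5/3$. We also gave symmetric networks in which exact drift minimization is not asymptotically optimal.

The laws are asymptotic, with $N\to\infty$ taken first, and we give no explicit threshold for $N$. The transition window at $\rho=1$ and the regime in which $\Lambda$ is comparable to $M$ are not treated.

## Appendix A: Proofs of Lemmas 1–3

*Lemma 1.* If $g_t>0$, then $g_t$ is at least the gap of the latest packet. That gap is geometric, so it is at most $v$ with probability at most $\lambda v$. By Markov's inequality, $\Pr\{g_t>0\}\le\lambda v+\mathbb E[g_t]/v$. Averaging over $t$ and optimizing $v$ gives the first bound.

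Between two arrivals that each find $g_t=0$, there is a delivery. Since $z_t$ is independent of $g_t$, we obtain $q\ge\sum_i\lambda_i(1-\phi_i)$. A slot with $k$ active devices delivers $f(k)\le C$ packets on average, so $q\le C$.

Finally, each transmission succeeds with probability at most $p(1)\le C$. Active devices therefore use at least $q/C$ pilots per slot. ∎

*Lemma 2.* Given the arrivals, the probability of an observation history is the product of two factors. One does not depend on the arrivals. The other indicates that the arrivals agree with the observed activities and time stamps. This indicator factors over devices, and over the intervals between successive clearings of a device.

Hence, given the observations, the arrivals in a completed interval are independent of all other arrivals, and later observations do not change their conditional law. When the interval ends, the BS can sample them from this law and pass the sample to a policy designed for the richer feedback. By induction over slots, the joint law of actions and observations is the same as under that feedback. The law of the AoI process is thus the same, and so is $X$ by (3). ∎

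*Lemma 3.* The ratio
$$U(j)=\frac{\Pr\{Z\le j\}}{\Pr\{Z=j\}}=\sum_{l=0}^j\frac{j(j-1)\cdots(j-l+1)}{\theta^l}$$
increases with $j$. Since $1-p(k+1)/p(k)=1/U(M-k)$, part (a) follows.

For (b), put $j=M-n^*+1<M$. The inequality $f(n^*)\ge f(n^*-1)$ is equivalent to $n^*\le U(j)$. If $\theta>2M$, then $U(j)<2$, which contradicts $n^*\ge2$.

If $\theta\le j$, then $p(n^*-1)=\Pr\{Z\le j\}\ge1/2$, because a Poisson variable of integer mean $j$ has median $j$. Hence $C\ge(n^*-1)/2$. If $\theta>j$, then
$$n^*\le\sum_{l\ge0}e^{-l(l-1)/(2j)}\le2+\sqrt{\pi j/2}.$$

For (c), $f(n^*+1)\le f(n^*)$ gives $\Pr\{Z=M-n^*\}\ge C/(n^*(n^*+1))$. For every $\theta$ and $j\ge1$, we have $\Pr\{Z=j\}\le j^je^{-j}/j!\le(2\pi j)^{-1/2}$. ∎

## Appendix B: Proof of Proposition 1

Generate the channel outcomes and the policy's randomization from variables independent of the arrivals. Fix a device and a slot $\sigma$, and let $E=\{g_\sigma=0\}$.

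Define a *shadow run* by deleting this device's arrivals in slots $\sigma,\dots,\sigma+L-1$. Let $n$ be the number of slots in $\{\sigma+1,\dots,\sigma+L\}$ in which the shadow run schedules the device. These slots, $E$ and $d_\sigma$ are jointly independent of the deleted arrivals. Put $\gamma_0=(1-\max_i\lambda_i)^L$, which we may assume is positive.

On $E$, suppose the first deleted arrival is in slot $t$. This has conditional probability at least $\lambda\gamma_0$. The two runs take the same decisions up to the device's first grant after $t$. From slot $t+1$ through that grant, or through slot $\sigma+L$ if that comes first, the real run has $g\ge d_\sigma$.

The grants divide the window into at most $n+1$ runs of lengths $m_j$. Summing the waiting times over $t$ gives $\sum_jm_j(m_j+1)/2\ge L^2/(2(n+1))$. Hence
$$\sum_{t=\sigma+1}^{\sigma+L}\mathbb E[g_t]\ge\frac{\gamma_0L^2}2\,\mathbb E\Big[\mathbf 1_E\frac{\lambda d_\sigma}{n+1}\Big].\tag{10}$$

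With probability at least $\gamma_0$, nothing is deleted. On $E$, all $n$ grants then occur in the real run and find the device inactive. The average of $\mathbb E[\mathbf 1_E(n+1)]$ over devices and $\sigma$ is therefore at most $\nu L/(N\gamma_0)+1$.

Multiply (10) by $\omega_i$ and average over $i$ and $\sigma$. The Cauchy–Schwarz inequality yields
$$X\ge\frac{\gamma_0L}2\cdot\frac{\big(\operatorname{avg}\sqrt{\omega_i}\,\mathbb E[\mathbf 1_E\sqrt{\lambda_id_{\sigma,i}}]\big)^2}{\nu L/(N\gamma_0)+1}.$$
Since $\mathbb E[\lambda d_\sigma]=1$, we also have $\mathbb E[\mathbf 1_E\sqrt{\lambda d_\sigma}]\ge\Gamma_i-\sqrt{\Pr\{g_\sigma>0\}}$. Concavity of the square root now gives (6). ∎

## Appendix C: Two Lemmas on Blocks

In this appendix, all parameters other than $N$ and $B$ are fixed, and the network is $\Delta$-regular.

**Lemma 4.** *Suppose each block creates a straggler with probability at most $e^{-N^{1/7}}$. Suppose also that every non-straggler has been cleared within the last $N^2$ slots, where time $0$ counts as a clearing. Then $\mathbb E[g_{t,i}\mathbf 1\{i\text{ is a straggler in slot }t\}]\to0$ as $N\to\infty$, uniformly in $t$ and $i$.*

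*Proof:* Given the past, the stay of a new straggler is stochastically at most $B$ times a sum of $N$ independent geometric variables of mean $1/p(1)$. For large $N$, the exponential Markov inequality bounds the probability of a stay of at least $m$ slots by $2e^{-m/N^2}$.

The event that the device has been a straggler for exactly $m$ slots at time $t$ thus has probability at most $2e^{-N^{1/7}-m/N^2}$. On this event, $g_t\le d_{t-m'}+m'$ with $m'=m+N^2+1$. This bound has $L^2$ norm $O(m+N^2)$. Apply Cauchy–Schwarz and sum over $m$. ∎

Call a listed device *marked* if its buffer is nonempty at the start of the block or it has an arrival during the block.

**Lemma 5.** *Let $r\in\{1,\dots,M\}$, $0<\alpha\le1$ and $s=M-\alpha r>\Lambda$. Suppose that*
$$\alpha\,\mathbb E f(r+A)>\Lambda,\qquad A\sim\mathrm{Bin}(M-r,\Lambda/s).\tag{11}$$
*For every $s'<s$, there are $\Lambda'>\Lambda$ and a length of the main phase such that the following holds for large $B$. Given the past and all arrivals, the procedure of Section IV-A clears any list of at most $s'B$ devices, at most $\Lambda'B$ of them marked, with probability at least $1-e^{-B^{1/3}}$.*

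*Proof:* Choose $\xi>0$ so small that $s'<(1-\xi)s$ and that the hypotheses still hold with $\Lambda$ replaced by $\Lambda''=\Lambda(1+\xi)/(1-\xi)$. Put $\Lambda'=(1+\xi)\Lambda$.

Let the main phase have $B'=\lfloor(1-\xi)B\rfloor$ slots. It then has $sB'+O(1)$ unreserved pilots. Pad the list with dummies to this size, and add fictitious marks until there are $\lfloor\Lambda'B\rfloor$. The assignment is now a uniform permutation.

In slot $t$, let $A_t$ count the marks on unreserved pilots. Let $r_t\in\{0,r\}$ be the number of reserved pilots and $Q_t$ the backlog size. If $Q_t\ge r_t$ and $a\le A_t$ newly scheduled devices are active, the conditional mean of $Q_{t+1}-Q_t$ is
$$a\big(1-p(a+r_t)\big)-r_tp(a+r_t).$$
This is nondecreasing in $a$, so it is at most $h_t=A_t-f(A_t+r_t)$.

The law of $A_t$ tends to $\mathrm{Bin}(M-r_t,\Lambda''/s)$. By the choice of $\xi$, it follows that $\sum_{t\le B'}\mathbb E h_t<0$ for large $B$. Moreover, $\mathbb Eh_t\ge0$ in the initial slots, where $r_t=0$, and $\mathbb Eh_t$ is constant in the remaining slots. Every suffix sum of $\mathbb Eh_t$ is therefore negative.

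A function of a uniform permutation of $m$ items that changes by at most $a$ under transpositions exceeds its mean by $y$ with probability at most $e^{-y^2/(2ma^2)}$ [17]. Apply this with $a=4M$ to each suffix sum of $h_t$. Given the permutation, apply Azuma's inequality to each suffix sum of the centered increments of $Q_t$. Except with probability $2Be^{-c\sqrt B}$, all these sums are at most $B^{3/4}$.

Immediately after the last slot with $Q_t<r_t$, the backlog is at most $2M$. If there is no such slot, start from the initial empty backlog. In both cases, the main phase ends with a backlog of at most $2M+2B^{3/4}$. At least $\xi B-1$ slots remain, each succeeding with probability $p(1)$. They clear this backlog except with probability $e^{-cB}$. ∎

## Appendix D: Proof of Theorem 1

It suffices to take any sequence of triples $(M,\theta,\Lambda)$ with $\rho\le\rho_0$ and $\Lambda/M\to0$, and to prove (7) along a subsequence. For each triple we first let $N\to\infty$, uniformly over $\Delta$-regular networks. The notation $o(\cdot)$ refers to this iterated limit. Note that $M-\rho\ge(1-\rho_0)M$.

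*Lower bound.* We may assume $X\le\Delta N/((1-\rho_0)M)$, since otherwise there is nothing to prove. Then $\frac1N\sum_i\lambda_i\bar g_i=O(\Lambda/M)$. Lemma 1 gives, in turn,
$$\tfrac1N\textstyle\sum_i\phi_i=o(1),\qquad q\ge(1-o(1))\Lambda,\qquad \nu\le M-(1-o(1))\rho.$$
Take $L=\lceil N/\sqrt{\Lambda M}\rceil$ in (6). Since $L\max_i\lambda_i=o(1)$ and $N/L=o(M)$,
$$X\ge(1-o(1))\frac{\Gamma^2W^2N}{2(M-\rho)}.$$

*Choice of $r$ and $\alpha$.* We first show that
$$\rho(n^*-1)=o(M).\tag{12}$$
If $M\to\infty$, Lemma 3(b) bounds the left side by $\max\{2\Lambda,\,1+\sqrt{\pi M/2}\}$. If $M$ is bounded, then $\Lambda\to0$. In that case $n^*\ge2$ implies $C\ge e^{-\theta}\ge e^{-2M}$, and so $\rho\to0$.

Fix a small $\eta\in(0,1-\rho_0)$ and put $\rho'=\rho+\eta$. Along a subsequence, one of two cases holds.

1. *$\Lambda\to0$.* Take $r=n^*$ and $\alpha=\rho'$. Since $\mathbb EA\le\Lambda$, we have $\Pr\{A=0\}\ge1-\Lambda$. The left side of (11) is thus at least $\rho'C(1-\Lambda)$, which exceeds $\Lambda=\rho C$ once $\Lambda<\eta$.

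2. *$\Lambda$ is bounded away from zero.* Then $M\to\infty$, and Lemma 3(c) forces $n^*\to\infty$. Take $\alpha=1$ and $r=\lceil\rho'n^*-\Lambda\rceil$. This lies in $[1,n^*]$ because $\Lambda\le\rho n^*$. The variable $(r+A)/n^*$ has mean $\rho'+o(1)$ and variance at most $1/n^*$. Since $f(k)\ge kC/n^*$ for $k\le n^*$, we get $\mathbb Ef(r+A)\ge(\rho'-o(1))C>\Lambda$.

In both cases (11) holds, and (12) gives $s\ge M-\rho-\eta M-o(M)$. Fix a large $R$, and put
$$s'=(1-\eta)s,\qquad L=\lceil N(RW\Gamma+2)/s'\rceil.$$

*Implementability.* By (5), $n$ is bounded. For large $N$, successive requests of a device are therefore more than $3B$ slots apart.

A device that is not a straggler at the start of block $j+2$ has been cleared since each of its requests in blocks up to $j$. Every frame starts with a request. By Lemma 2, the BS therefore knows the value of $n$ for a non-straggler before it must list any further request of that frame.

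*Failure probability.* A device's requests depend only on its own arrivals and phase. They are thus stationary and independent across devices. Their expected number in a block is at most $(BN/L)(RW\Gamma+3/2)$, which is below $s'B$ by a fixed fraction.

A listed device can be marked only in two ways.

- It had an arrival between its previous request and its current one. Such requests occur at rate at most $\lambda_i$.
- It has an arrival within $2B$ slots after its current request. This has conditional probability at most $2B\lambda_i$.

The number of marks is therefore bounded by a sum of independent indicators with mean at most $B(\Lambda+2s'B\max_i\lambda_i)$. Since $B\max_i\lambda_i\to0$, Chernoff's bound and Lemma 5 show that a block creates stragglers with probability at most $e^{-N^{1/7}}$. A non-straggler has been cleared within the last $L+2B\le N^2$ slots, so Lemma 4 applies.

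*Excess age.* Apart from stragglers, a packet is covered within $2B$ slots of the next request. A packet arriving in a frame that starts in slot $\sigma$ has gap at most $d_\sigma+L$. The time to the next request, averaged over the slots of the frame, is at most $L/(2n)+1$.

Put $Y_i=\lambda_id_{\sigma,i}$. An arrival is independent of the past, so
$$X\le\frac1N\sum_i\omega_i\,\mathbb E\Big[(Y_i+\lambda_iL)\Big(\frac L{2n}+1+2B\Big)\Big]+o(1).\tag{13}$$
By (5),
$$\omega_i\mathbb E[Y_i/n]\le\frac{\sqrt{\omega_i}}R\,\mathbb E\Big[\sqrt{Y_i}+\frac{Y_i}{\sqrt R}\Big]=\frac{\sqrt{\omega_i}}R\big(\Gamma_i+R^{-1/2}\big).$$
Also $\lambda_iL=O(\Lambda/M)=o(1)$ and $B/L\to0$. Hence
$$X\le(1+o(1))\,\frac{N(RW\Gamma+2)}{2s'}\cdot\frac{W(\Gamma+R^{-1/2})}R .$$
Choosing $R$ large and $\eta$ small, depending only on $\Delta,\rho_0,\zeta$, proves the upper estimate.

For Remark 2, take $n=1$ and $L=\lceil N/((1-\eta)s')\rceil$. The same failure estimate holds, and (13) gives $X\le(1+o(1))L/2$. ∎

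## Appendix E: Proof of Proposition 2

Fix $t$. For $j\ge1$, let $E_j$ be the event that a packet arrives in slot $t-j$ to an empty or just emptied buffer, and that no delivery occurs in slots $t-j+1,\dots,t-1$. These events partition $\{g_t>0\}$.

Until the next delivery, further arrivals change neither the occupancy of the buffer nor any observation. Hence $E_j$ and the gap $d_{t-j}$ are jointly independent of the device's arrivals in slots $t-j+1,\dots,t-1$. This also holds when occupancies are revealed.

On $E_j$, we have $g_t=d_{t-j}+j-d_t$, and $d_t$ has conditional mean $(1-\gamma^j)/\lambda$. With $v_j=b-\lambda j+1-\gamma^j$, it follows that
$$\mathbb E[(\lambda g_t-b)\mathbf 1_{E_j}]=\mathbb E[(\lambda d_{t-j}-v_j)\mathbf 1_{E_j}]\ge-\lambda\,\mathbb E[v_j-\lambda d_{t-j}]_+\ge-\frac\lambda2[v_j]_+^2 .$$
The first inequality uses $E_j\subseteq\{z_{t-j}=1\}$ and the independence of $z_{t-j}$ and $d_{t-j}$. The second uses $\Pr\{\lambda d_{t-j}\le v\}\le v$. Summing over $j$ and averaging over $t$ proves (8). ∎

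## Appendix F: Proof of Theorem 2

We use iterated limits as in Appendix D, now with $\epsilon\to0$. In both directions we take $b_i=\beta\ell_i^2/\omega_i$, with $\beta$ of order $\epsilon^{2/3}$.

*Lower bound.* As $N\to\infty$, the subtracted term in (8) tends, uniformly for bounded $b$, to
$$\Psi(b)=\frac12\int_0^\infty[b-u+1-e^{-u}]_+^2\,du.$$
The substitution $u=\sqrt{2b}\,v$ shows that, as $b\to0$,
$$\Psi(b)\sim\frac{b^{5/2}}{\sqrt2}\int_0^1(1-v^2)^2dv=\frac{4\sqrt2}{15}b^{5/2}.$$

Lemma 1 gives $\frac1N\sum_i\ell_i\phi_i\ge\epsilon$, and its proof is unaffected by revealing occupancies. Multiply (8) by $\omega_i/\ell_i$ and average over devices. This yields
$$\frac\Lambda NX\ge\beta\epsilon-(1+o(1))\frac{4\sqrt2}{15}H\beta^{5/2}.$$
Choose $\beta=\frac12(3\epsilon/H)^{2/3}$, so that $\frac{2\sqrt2}3H\beta^{3/2}=\epsilon$. The right side becomes $(\frac35-o(1))\beta\epsilon$, which is the lower estimate in (9).

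*Parameters.* Now assume $\Lambda/M=o(\epsilon^{8/3})$. Fix a small $\xi>0$, and define $\eta$ and $\beta$ by
$$\eta=\xi\epsilon,\qquad \tfrac{2\sqrt2}3H\beta^{3/2}=(1+2\xi)\epsilon.$$
Since $P\sim N/(\eta M)$, the scaled probe spacing $h=\lambda_iP$ is $o(\epsilon^{5/3})$.

We define the orders of a device by the rule of Section V-A whether or not it is a straggler. They are generated by a finite Markov chain, driven by the independent indicators of an arrival between successive probes. The BS starts these chains independently in their stationary laws.

The BS can follow the chain of every non-straggler. Such a device has been cleared since its last order. Lemma 2 supplies its arrivals before its last clearing, and its activity at a probe shows whether there was one afterwards.

*Rate of orders.* For device $i$, measure time in units of $1/\lambda_i$, and write $b=b_i$. The first positive probe of a cycle comes at $x=jh$ with probability $a(1-a)^{j-1}$, where $a=1-\gamma_i^P\le h$ and $a\sim h$.

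Let $w$ be the holding time. It is zero if $x\ge b$, and is within $h$ of $\sqrt{2(b-x)}$ otherwise. Since $h=o(b)$ and $b\to0$, Riemann sums give
$$\mathbb Ew\sim\tfrac{2\sqrt2}3b^{3/2},\qquad \mathbb E[(x+h)w]\sim\tfrac{4\sqrt2}{15}b^{5/2},\qquad \mathbb E[w^3/6]\sim\tfrac{2\sqrt2}{15}b^{5/2}.\tag{14}$$

A cycle contains $m=1+\Pr\{x<b\}=1+o(1)$ orders on average. Its mean length is $mh/a+\mathbb Ew\ge m+\mathbb Ew$. By the renewal-reward theorem, the total rate of orders per slot is at most
$$\sum_i\lambda_i\Big(1-(1-o(1))\tfrac{2\sqrt2}3b_i^{3/2}\Big)=\Lambda\big(1-(1+2\xi-o(1))\epsilon\big).$$
This is below $(1-\eta)C\ge\Lambda(1-(1+\xi)\epsilon)$ by a margin that does not vanish as $N\to\infty$.

*Failure probability.* Sort the devices by their stationary probability of an order at a probe, and deal them cyclically to the $K$ groups. The expected numbers of orders of two groups then differ by at most one.

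By Chernoff's bound, a list has at most $q'B$ devices, for a fixed $q'<(1-\eta)C$, except with probability $e^{-cB}$. While at least $n^*$ listed devices remain, a slot clears at least $C$ of them in conditional expectation. Afterwards, each remaining device is cleared with probability at least $p(n^*)$ per slot. By Azuma's inequality, the block fails with probability at most $e^{-c'B}$.

A probe that is not positive clears the device, and a positive probe is followed by an order within $O(N)$ slots. Lemma 4 therefore applies.

*Excess age.* Apart from stragglers, a packet waits at most $P$ slots for a probe, then for the rest of any hold, and then at most $B$ slots. The first and last waits contribute at most $h+\lambda_iB$ to $\lambda_i\bar g_i$.

Consider a time $u$ after the start of a hold. The sum of the gaps of the packets that arrived during the cycle is the difference of two arrival times.

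- One is the last arrival before the cycle. It lies within $h$ of the start of the cycle.
- The other is the latest arrival. It exceeds the start of the hold by at most the sum of the offsets of all arrivals during the hold. This sum has mean at most $u^2/2$.

The expected sum of gaps is thus at most $x+h+u^2/2$. Integrate over the hold and use that the mean cycle length is at least one. By (14),
$$\lambda_i\bar g_i\le h+\lambda_iB+(1+o(1))\,\mathbb E\big[(x+h)w+w^3/6\big]=(1+o(1))\tfrac{2\sqrt2}5b_i^{5/2}.$$
This holds along every sequence of horizons. Hence
$$\frac\Lambda NX\le(1+o(1))\frac{2\sqrt2}5H\beta^{5/2}=(1+o(1))\frac{\big(3(1+2\xi)\epsilon\big)^{5/3}}{10H^{2/3}}.$$
Taking $\xi$ small completes the proof. ∎

## Appendix G: Proof of Theorem 3

For $\theta=M$, Stirling's formula gives
$$\frac1{e\sqrt M}\le\Pr\{Z=M-1\}=\max_j\Pr\{Z=j\}\le\frac1{\sqrt{2\pi M}}.$$
Consequently,
$$\delta\ge\frac1{e\sqrt M},\qquad p(1+k)\ge p(1)-\frac k{\sqrt{2\pi M}}.\tag{15}$$
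Moreover, $p(1)\to1/2$. Evaluating $f$ at $\lceil\sqrt M/2\rceil$ and using Lemma 3(b), we find for large $M$ that
$$\sqrt M/8\le C\le n^*\le2+\sqrt{\pi M/2}.\tag{16}$$
Theorem 1 therefore applies and gives $\lambda X^*=\Theta(\Lambda/M)=\Theta(M^{-1/2})$.

*Upper bounds.* This step is the usual comparison with a randomized policy [4], [8]. Let $V_t$ be the value of $F_t$ at the chosen set. Comparing with a uniform $n^*$-subset gives $\mathbb EV_t\ge(C/N)\sum_i\mathbb Eg_{t,i}$ under both policies. By (2), the expected increment of $\sum_ig_{t,i}$ is $N-\mathbb EV_t$. Summing over $t$ yields $X\le N/C$, that is, $\lambda X\le\rho$.

*Lower bound for FS.* Here $\nu\le n^*$. Suppose $\lambda X\le1/64$. Lemma 1 then gives $\frac1N\sum_i\sqrt{\phi_i}\le1/2$. Proposition 1 with $L=\lceil1/\lambda\rceil$ yields
$$\lambda X\ge(1-o(1))\frac{e^{-2}(\Gamma-1/2)^2}{2(n^*/\Lambda+1)}.$$
By (16), this is bounded below by a positive function of $\rho$.

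*Lower bound for DS.* We show that, with high probability, DS does not schedule any device of small AoI. Given the observations, let $\varphi_i>0$ be the probability that $g_{t,i}>0$, and let $v_i$ be the mean of $g_{t,i}$ on that event. By (4),
$$D_{t,i}-1/\lambda\le v_i\le D_{t,i}.$$
Suppose DS chooses $S$ and $i\in S$. Independence of the beliefs and Lemma 3(a) give
$$V_t\le\varphi_iv_i+(1-\delta\varphi_i)F_t(S\setminus\{i\})\le\varphi_iv_i+(1-\delta\varphi_i)V_t.$$
Thus every scheduled device satisfies
$$D_{t,i}\ge v_i\ge\delta V_t.\tag{17}$$

Let $\mathcal E_t$ be the event that at least $N/8$ devices have $D_{t,i}\ge2/\lambda$. We have $D_{t,i}\ge d_{t,i}$, the local ages are independent, and $\Pr\{d_{t,i}\ge2/\lambda\}\to e^{-2}>1/8$. Hence $\Pr(\mathcal E_t)\ge1-e^{-cN}$.

Put $m=\lfloor N/(16M)\rfloor$ and let $t\ge m$. At most $N/16$ devices were scheduled in the last $m$ slots. On $\mathcal E_t$, at least $N/16\ge M$ devices therefore have both $v_i\ge1/\lambda$ and $\varphi_i\ge1-\gamma^m$. For large $M$ and $N$, $M(1-\gamma^m)\ge\Lambda/17$. We can thus choose a set $S'$ of at most $M$ such devices with
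$$\Lambda/17\le\sum_{i\in S'}\varphi_i\le\Lambda/17+1.$$
By (15) and (16), the conditional mean of $p(1+K_{S'\setminus\{i\}})$ is at least $0.4$ for each $i\in S'$. Hence $V_t\ge F_t(S')\ge0.4N/17\ge N/50$. By (15) and (17), on $\mathcal E_t$ the DS policy schedules no device whose AoI is below
$$\tau=\frac N{150\sqrt M}.$$
By (16), $\rho/1200\le\lambda\tau\le1$.

Fix a device. Call slot $\sigma$ *special* if the following conditions hold.

- A packet arrives in slot $\sigma$.
- This packet and the next both have gaps in $[\tau/3,\tau/2]$.
- The event $\mathcal E_t$ holds for all $t\in(\sigma,\sigma+\tau]$.

For large $N$, each slot $\sigma\ge m$ is special with probability at least $c_1\lambda(\lambda\tau)^2$, where $c_1>0$ is an absolute constant.

Suppose $\sigma$ is special. If the first packet is overwritten, it stays uncovered for at least $\tau/3$ slots. If it is delivered, then $D_t=t-\sigma$ until the next delivery, which cannot occur before slot $\sigma+\tau$. The second packet then stays uncovered for at least $\tau/2$ slots.

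In either case, one of the two packets contributes at least $\tau^2/9$ to $\sum_tg_t$. Each packet is charged at most twice. Therefore
$$\lambda X^{DS}\ge\frac{c_1}{18}(\lambda\tau)^4\ge\frac{c_1}{18}\Big(\frac\rho{1200}\Big)^4 .$$
This completes the proof. ∎
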